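# The Ratchet Problem: Tight Bounds on the Irreducible Regret of Expectigrad

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret bound for Expectigrad contains a noise term of order $1/\epsilon$ that does not decay with time. This term has been read as evidence that Expectigrad tolerates noise better than methods normalized by an exponential moving average (EMA). We determine its worst-case size up to constant factors.

Consider $L$-smooth, $G$-Lipschitz nonconvex losses in arbitrary dimension, with gradient variance $\sigma^2$, minibatch size $b$, and $\sigma,\epsilon\le G$. At learning rate $\epsilon/L$ without momentum, Expectigrad's worst-case limiting regret is $\Theta(\min\{G^2,G\sigma^2/(b\epsilon)\})$, the same as that of an EMA with sufficiently long memory. Removing Expectigrad's sparsity counter lowers it to $\Theta(\min\{G^2,\sigma^2/b+\sigma^4/(b\epsilon)^2\})$. We also prove matching bounds for all smaller learning rates, and for outer momentum under a rescaled learning-rate condition.

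The lower bounds hold almost surely on objectives that depend on the hyperparameters but not on the horizon. On these objectives, bounded, symmetric, i.i.d. gradient noise makes the loss grow linearly forever.

## 1 Introduction

With a constant learning rate, a stochastic gradient method generally stops improving at a level set by the noise. For SGD on an $L$-smooth function this level is benign. Any stepsize up to $1/L$ gives a long-run average squared gradient norm of at most $\sigma^2/b$, the variance of a minibatch gradient (Ghadimi & Lan, 2013).

Dimension-free guarantees for adaptive methods are weaker, because they contain inverse powers of the small denominator constant $\epsilon$ (Zaheer et al., 2018). Daley & Amato (2020) proposed Expectigrad to avoid the divergence of Adam found by Reddi et al. (2018). It replaces the EMA by an arithmetic mean, and it uses a counter to leave zero gradients out of that mean. For learning rates $\alpha\le\epsilon/L$, they bound its limiting regret by $O((\epsilon+L)\sigma^2/(b\epsilon))$. They compare this with an $O(1/\epsilon^2)$ term for Adam and Yogi, and suggest that Expectigrad is less sensitive to noise.

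A comparison of upper bounds cannot settle this question. The factor $1/\epsilon$ could be an artifact, since it arises from using the largest possible stepsize for the noise and the smallest for the descent. The proof also omits the counter and the momentum.

We show that the factor is real. We construct a *Ratchet Problem* in which noise pushes coordinates with large stepsizes steadily uphill. The loss gained there sustains a large gradient in one further coordinate, whose stepsize is small. This attains the order of the published term, up to the trivial cap given by the Lipschitz constant.

Matching upper bounds then separate the two parts of Expectigrad's normalizer. In the worst case, the arithmetic mean does beat the EMA, by a factor that can be as large as $G/\epsilon$. The counter cancels this advantage.

## 2 Preliminaries

Vectors are bold, arithmetic on them is element-wise, and $\|\cdot\|$ is the Euclidean norm. A *problem* consists of a dimension $d$, a loss $l(\mathbf x,\boldsymbol\xi)$ on $\mathbb R^d$, and a distribution of $\boldsymbol\xi$. Its objective is $f(\mathbf x)=\mathbb E\,l(\mathbf x,\boldsymbol\xi)$.

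**Assumption 1.** $l$ has a finite lower bound.

**Assumption 2.** Every $l(\cdot,\boldsymbol\xi)$ is $G$-Lipschitz.

**Assumption 3.** Every $\nabla l(\cdot,\boldsymbol\xi)$ is $L$-Lipschitz.

**Assumption 4.** $\mathbb E\|\nabla l(\mathbf x,\boldsymbol\xi)-\nabla f(\mathbf x)\|^2\le\sigma^2$ for all $\mathbf x$.

Daley & Amato (2020) treat the case $G=L$. Throughout, we assume $0<\sigma\le G$ and $0<\epsilon\le G$.

Let $\mathbf g_t$ be the average of $b$ independent sample gradients at $\mathbf x_{t-1}$. For $\alpha>0$, $\beta\in[0,1)$ and $\mathbf m_0=0$, we study the iteration

$$
\mathbf w_t=\frac{\mathbf g_t}{\epsilon+\sqrt{\mathbf v_t}},\qquad
\mathbf m_t=\beta\mathbf m_{t-1}+(1-\beta)\mathbf w_t,\qquad
\mathbf x_t=\mathbf x_{t-1}-\frac{\alpha}{1-\beta^t}\mathbf m_t. \tag{1}
$$

Put $\mathbf s_t=\sum_{j\le t}\mathbf g_j^2$ and $\mathbf n_t=\sum_{j\le t}\operatorname{sign}(\mathbf g_j^2)$. We consider three normalizers.

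- **Expectigrad:** $\mathbf v_t=\mathbf s_t/\mathbf n_t$, with $0/0=0$. This is the published algorithm.
- **Plain mean:** $\mathbf v_t=\mathbf s_t/t$. With $\beta=0$, this is the variant treated in the published proof.
- **EMA:** $\mathbf v_t=\beta_2\mathbf v_{t-1}+(1-\beta_2)\mathbf g_t^2$, with $\mathbf v_0=0$ and $\beta_2\in[0,1)$. With $\beta=0$, this is RMSProp.

The regret is $R(T)=\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2$. A method's *irreducible regret* is the supremum of $\limsup_T R(T)/T$ over all initial points and all problems, of any dimension, that satisfy Assumptions 1–4. Our bounds use the quantities

$$
\sigma_b=\frac{\sigma}{\sqrt b},\qquad P=\frac{\alpha L\sigma^2}{b\epsilon^2},\qquad \lambda=\frac{1+\beta}{1-\beta}.
$$

## 3 The Ratchet Problem

We first need a function on which noise produces steady motion. Define

$$
\Phi(\mathbf u)=\sin u_1+\sin(2u_1+u_2)-\sin(3u_1+u_2).
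$$

Suppose a particle descends a small multiple of $\Phi$ while being shaken along the direction $(1,1)$. Although $\Phi$ is periodic, the coordinate $u_2$ increases at a positive average speed, even against a weak opposing force. We call such a pair of coordinates a *ratchet*.

Let $\delta\in(0,\frac12)$ be a small absolute constant, to be fixed in Lemma 4. Set

$$
\eta=\frac\alpha\epsilon,\qquad
\tau=\delta^4(1-\beta)\sqrt{\eta L},\qquad
k=\Big\lceil\frac{\sigma^2}{\epsilon^2\tau^4}\Big\rceil,\qquad
r=\frac{\sigma_b}{8\sqrt k},\qquad
\Lambda=\frac{\eta r}{\tau}.
$$

The variable $\mathbf x=(\mathbf x^{(1)},\dots,\mathbf x^{(k)},z)\in\mathbb R^{2k+1}$ consists of $k$ ratchets and a scalar *load* $z$. Spreading the noise over $k$ ratchets keeps their denominators close to $\epsilon$. For a target gradient size $\Gamma\in(0,G/4]$, we measure their joint progress by

$$
Y=\frac{\delta^4\tau r}{4\Gamma}\sum_{j=1}^k x^{(j)}_2 .
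$$

Fix a smooth convex function $H$ with $H=0$ on $(-\infty,0]$ and $H'=1$ on $[1,\infty)$. For a large constant $N$, the objective is

$$
f(\mathbf x)=\frac{\delta\eta r^2}{2}\sum_{j=1}^k\Phi\Big(\frac{\mathbf x^{(j)}}{\Lambda}\Big)+\Gamma N\,H\Big(\frac{V(Y,z)}{N}\Big). \tag{2}
$$

We use two couplings $V$:

$$
\text{steady: }\ V=Y-z,\qquad\qquad
\text{stick–slip: }\ V=2Y-N\int_0^{(Y+z)/N}S(\varphi)\,d\varphi. \tag{3}
$$

Here $S:\mathbb R\to[0,1]$ is smooth and $1$-periodic, with mean $\frac12$. It equals $1$ on $[\mu,\frac12-\mu]$ and $0$ on $[\frac12+\mu,1-\mu]$, where $\mu\in(0,\frac1{30})$ is a small tolerance. We always choose $\mu$ first and $N$ afterwards.

Finally, let $\xi_1,\xi_2$ be independent and uniform on $[0,2\pi]$, let $\zeta\in\{0,\sigma_b/8\}$, and define

$$
l(\mathbf x,\boldsymbol\xi)=f(\mathbf x)+\sqrt{2b}\,N\bigg[r\sin\Big(\xi_1+\frac1N\sum_{j}\big(x^{(j)}_1+x^{(j)}_2\big)\Big)+\zeta\sin\Big(\xi_2+\frac zN\Big)\bigg]. \tag{4}
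$$

Because the phases are uniform, the law of the gradient noise does not depend on $\mathbf x$. Along any run, the noise is therefore i.i.d., bounded and symmetric.

For fixed $\beta$, the dimension is $O(1+\sigma^2/(\alpha L)^2)$. It equals three when $\sigma/(\alpha L)$ is small enough.

## 4 Comparison of the normalizers

In this section, $c>0$ denotes a constant that depends only on $\beta$.

### 4.1 Arithmetic mean normalization

The arithmetic mean repairs the example of Reddi et al. (2018) because a single gradient eventually has almost no effect on its own denominator. A ratchet does not rely on any such effect, so the repair does not stop it.

**Theorem 1.** (Divergence on the Ratchet Problem.) *Let $\alpha\le\epsilon/L$. There is a problem (2)–(4) with the steady coupling that satisfies Assumptions 1–4 and has the following property. From every initial point, Expectigrad and the plain mean almost surely satisfy, for all sufficiently large $t$,*

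$$
f(\mathbf x_t)\ge c\,\alpha P\,t
\qquad\text{and}\qquad
\|\nabla f(\mathbf x_t)\|^2\ge c\min\{G^2,\;P(\epsilon+\sigma_b+P)\}.
$$

Appendix B contains the proof. The ratchets advance $Y$ at a speed of order $\alpha P/\Gamma$, while normalization limits the speed of $z$ to order $\alpha\Gamma/(\epsilon+\sigma_b+\Gamma)$. When the first speed is the larger one, $z$ falls behind forever.

For example, take $\beta=0$, $\alpha=\epsilon/L$, $b=1$ and $\sigma^2=\epsilon G$. Every late iterate then has a gradient of order $G$, the largest order possible, however small $\epsilon$ is. On the same problem, SGD with any stepsize up to $1/L$ has limiting regret at most $\epsilon G$.

### 4.2 The sparsity counter

With the stick–slip coupling, the load alternates between resting with gradient exactly zero and sliding with gradient of order $G$. The plain mean takes the rests into account, which shrinks its denominator and shortens the slides. Expectigrad's counter discards the rests, and an EMA forgets them. Both methods therefore slide slowly and accumulate more regret.

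**Theorem 2.** (Lower Bound for the Counter and the EMA.) *Let $\alpha\le\epsilon/L$ and $\beta_2\in[0,1)$. There is a problem (2)–(4) with the stick–slip coupling that satisfies Assumptions 1–4 and has the following property. From every initial point, Expectigrad and the EMA almost surely satisfy $f(\mathbf x_t)\ge c\,\alpha Pt$ for all sufficiently large $t$, and*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|\nabla f(\mathbf x_t)\|^2\ge c\min\{G^2,\;GP\}.
$$

Appendix C contains the proof. For $\beta=0$, $G=L$ and $\alpha=\epsilon/L$, the right side has order $\min\{L^2,L\sigma^2/(b\epsilon)\}$. This is the noise term of Daley & Amato (2020, Theorem 2), capped by the trivial bound $L^2$.

Larger learning rates do not escape either theorem. If $\alpha>\epsilon/L$, both apply with the smaller smoothness constant $\epsilon/\alpha$ in place of $L$.

### 4.3 Earlier lower bounds

The examples of Reddi et al. (2018) and Kim (2026) exploit the memory of the EMA denominator. Dereich et al. (2024) prove that Adam and related methods fail to converge when the learning rate does not vanish. Kim & Fan (2026) give finite-horizon lower bounds for a shared $\epsilon$ under heavy-tailed noise. Scott et al. (2025) bound noise floors of preconditioned SGD from above. We know of no earlier result that determines the worst-case dependence of the limiting regret on $\epsilon$.

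The closest construction is that of Drori & Shamir (2020). They let noise replenish the objective so that SGD keeps a large gradient, using a function built for a prescribed horizon. A bound on irreducible regret needs one function that works forever, and the ratchet supplies it.

Transport driven by noise is a classical idea in physics (Feynman et al., 1963; Reimann, 2002), as is stick–slip motion. Chaudhari & Soatto (2018) observed that anisotropic noise can sustain currents in SGD. We analyze our ratchet by the perturbed test function method (Kushner, 1984).

## 5 Convergence analysis

Both lower bounds have the right order. The next theorem covers the counter, outer momentum and bias correction.

**Theorem 3.** (Matching Upper Bounds.) *Suppose that Assumptions 1–4 hold and $\alpha\le\epsilon/(\lambda L)$. For the EMA, suppose also that $\sqrt{1-\beta_2}\le\epsilon^2P/(4G^3)$. Let $\bar R=\limsup_T\frac1T\sum_{t\le T}\|\nabla f(\mathbf x_t)\|^2$. Almost surely, all three normalizers satisfy*

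$$
\limsup_{T\to\infty}\frac{f(\mathbf x_T)}{T}\le\lambda\alpha P,
\qquad
\bar R\le\min\{G^2,\,4\lambda GP\}.
$$

*The plain mean also satisfies $\bar R\le4\lambda P(\epsilon+\sigma_b+\lambda P)$ almost surely.*

Appendix D contains the proof. Gradients are bounded, so Fatou's lemma and its reverse carry the bounds on averages in Theorems 1–3 over to $R(T)/T$.

Under the hypotheses of Theorem 3, the irreducible regret therefore has the following orders, up to factors that depend only on $\beta$.

| Normalizer | General case | $\beta=0$, $\alpha=\epsilon/L$ |
|---|---|---|
| Expectigrad | $\min\{G^2,\,GP\}$ | $\min\{G^2,\ \frac{G\sigma^2}{b\epsilon}\}$ |
| EMA | $\min\{G^2,\,GP\}$ | $\min\{G^2,\ \frac{G\sigma^2}{b\epsilon}\}$ |
| Plain mean | $\min\{G^2,\,P(\epsilon+\sigma_b+P)\}$ | $\min\{G^2,\ \frac{\sigma^2}{b}+\frac{\sigma^4}{b^2\epsilon^2}\}$ |

The last column shows what the counter costs. Once $\sigma_b\le\epsilon$, the plain mean recovers SGD's guarantee $O(\sigma^2/b)$. On the problem of Theorem 2, Expectigrad is then worse than the plain mean by a factor of at least order $G/\epsilon$. Increasing $b$ further does not close this worst-case gap.

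## 6 Conclusion

The $1/\epsilon$ term in Expectigrad's regret bound cannot be improved for the published algorithm, apart from constants and the trivial cap. It can be improved for the variant without the counter, and we have found the exact order of that improvement. The worst-case advantage over the EMA suggested by Daley & Amato (2020) holds for this variant.

Our examples are nonconvex, depend on the hyperparameters, and may have large dimension. Their constants are very small, so they make no numerical prediction about neural network training. We have not determined the sharp dependence on $\beta$, the worst case at each fixed dimension, or the worst case for convex losses.

## A Lemmas

Write $\mathbf h_t=\nabla f(\mathbf x_{t-1})$ and $\Delta Z_t=Z_t-Z_{t-1}$. Let $\mathbb E_{t-1}$ denote expectation given the first $t-1$ minibatches. A quantity indexed by $t$ is *predictable* if those minibatches determine it.

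We repeatedly use the strong law for martingales: if $Z_t$ is adapted and uniformly bounded, then $\sum_{t\le T}(Z_t-\mathbb E_{t-1}Z_t)=o(T)$ almost surely. All asymptotic statements below hold almost surely.

By (1), $\|\mathbf w_t\|\le G/\epsilon$, $\|\mathbf m_t\|\le G/\epsilon$ and $\|\Delta\mathbf x_t\|\le\alpha G/\epsilon$.

### A.1 Momentum and the denominator

We use two standard devices: a shifted iterate (Ghadimi et al., 2015) and a predictable denominator (Zaheer et al., 2018). Define

$$
\tilde{\mathbf x}_t=\mathbf x_t-\frac{\alpha\beta}{1-\beta}\mathbf m_t,
\qquad
\mathbf a_t=\frac1{\epsilon+\sqrt{\hat{\mathbf v}_t}}.
$$

Here $\hat{\mathbf v}_t$ is $\mathbf s_{t-1}/(\mathbf n_{t-1}+1)$ for Expectigrad, $\mathbf s_{t-1}/t$ for the plain mean, and $\beta_2\mathbf v_{t-1}$ for the EMA.

**Lemma 1.** *Under Assumption 2:*

*(a) $\Delta\tilde{\mathbf x}_t=-\alpha\mathbf w_t-\frac{\alpha\beta^t}{1-\beta^t}\mathbf m_t$. In particular, $\mathbf x_T-\mathbf x_0+\alpha\sum_{t\le T}\mathbf w_t$ is bounded in terms of $\alpha,\beta,\epsilon,G$.*

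*(b) The sum $D_T=\sum_{t\le T}\|\mathbf w_t-\mathbf a_t\mathbf g_t\|$ is at most $2dG^2\sqrt T/\epsilon^2$ for Expectigrad and the plain mean. It is at most $G^2\sqrt{1-\beta_2}\,T/\epsilon^2$ for the EMA.*

*Proof.* Part (a) follows from (1) and $\mathbf m_t+\frac{\beta}{1-\beta}\Delta\mathbf m_t=\mathbf w_t$.

For (b), a coordinate with $g_{t,i}=0$ contributes nothing. Otherwise $v_{t,i}=\hat v_{t,i}+\gamma g_{t,i}^2$, where $\gamma$ is $1/n_{t,i}$, $1/t$ or $1-\beta_2$, respectively. Hence

$$
|w_{t,i}-a_{t,i}g_{t,i}|\le\sqrt\gamma\,g_{t,i}^2/\epsilon^2 .
$$

Now sum over $t$ and $i$, using $\sum_{j\le T}j^{-1/2}\le2\sqrt T$ in the first two cases. ∎

### A.2 A test function for the ratchet

On functions of $\mathbf u\in\mathbb R^2$, define $\mathcal A=(\partial_1+\partial_2)^2$ and $\mathcal B=-\langle\nabla\Phi,\nabla\,\cdot\,\rangle$.

**Lemma 2.** *There are trigonometric polynomials $\chi_1,\chi_2,\chi_3$, independent of $\delta$, such that $\psi=u_2+\delta\chi_1+\delta^2\chi_2+\delta^3\chi_3$ satisfies*

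$$
(\mathcal A+\delta\mathcal B)\psi=\tfrac{7}{288}\,\delta^3+\delta^4\,\mathcal B\chi_3 .
$$

*Proof.* Write $\Phi=\sum_{i=1}^3\sin\theta_i$ with $\theta_i=\langle\mathbf q_i,\mathbf u\rangle$ and

$$
\mathbf q_1=(1,0),\qquad\mathbf q_2=(2,1),\qquad\mathbf q_3=(-3,-1).
$$

These vectors add up to zero, and their coordinate sums are $1$, $3$ and $-4$. Call a frequency *resonant* if its coordinate sum is zero. The operator $\mathcal A$ is symmetric and invertible on trigonometric polynomials without resonant frequencies.

*First order.* Since $\mathcal Bu_2=-\cos\theta_2+\cos\theta_3$, we set

$$
\chi_1=-\mathcal A^{-1}\mathcal Bu_2=-\tfrac19\cos\theta_2+\tfrac1{16}\cos\theta_3 .
$$

*Second order.* We have

$$
-\mathcal B\chi_1=\sum_{i=1}^3\cos\theta_i\Big(\frac{\langle\mathbf q_i,\mathbf q_2\rangle}{9}\sin\theta_2-\frac{\langle\mathbf q_i,\mathbf q_3\rangle}{16}\sin\theta_3\Big).
$$

Because $1,3,4$ are distinct, the only resonant frequency of the form $\pm\mathbf q_i\pm\mathbf q_j$ is zero. The displayed function is odd, so it has no constant term. We may therefore set $\chi_2=-\mathcal A^{-1}\mathcal B\chi_1$.

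*Third order.* The frequencies of $\mathcal B\chi_2$ are signed sums of three of the $\mathbf q_i$, with repetition allowed. Up to order, the only vanishing signed sums of three numbers from $\{1,3,4\}$ are $\pm(1+3-4)$. So the only resonant frequency is $\mathbf q_1+\mathbf q_2+\mathbf q_3=0$. Let $J$ be the mean of $\mathcal B\chi_2$ over $[0,2\pi]^2$, and set $\chi_3=-\mathcal A^{-1}(\mathcal B\chi_2-J)$. Then

$$
(\mathcal A+\delta\mathcal B)\psi=J\delta^3+\delta^4\mathcal B\chi_3 .
$$

*The value of $J$.* Let $\Psi=(\partial_1^2+\partial_2^2)\Phi$. Integration by parts gives

$$
J=\operatorname{mean}(\Psi\chi_2)=\operatorname{mean}\big((\mathcal A^{-1}\Psi)(-\mathcal B\chi_1)\big),
\qquad
\mathcal A^{-1}\Psi=\sin\theta_1+\tfrac59\sin\theta_2+\tfrac58\sin\theta_3 .
$$

The mean of $\cos\theta_i\sin\theta_j\sin\theta_{j'}$ is $-\frac14$ when the three indices are distinct, and zero otherwise. Also $\langle\mathbf q_1,\mathbf q_2\rangle=2$, $\langle\mathbf q_1,\mathbf q_3\rangle=-3$ and $\langle\mathbf q_2,\mathbf q_3\rangle=-7$. Therefore

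$$
J=-\frac14\bigg[\frac19\Big(-7+\frac58\cdot2\Big)-\frac1{16}\Big(-7-\frac59\cdot3\Big)\bigg]
=-\frac14\Big[-\frac{23}{36}+\frac{13}{24}\Big]=\frac7{288}.\qquad∎
$$

### A.3 The assumptions hold

In the rest of Appendix A, and in Appendices B and C, we assume $\alpha\le\epsilon/L$. Thus $\tau\le\delta^4(1-\beta)$.

**Lemma 3.** *For either coupling and all sufficiently large $N$, the problem (2)–(4) satisfies Assumptions 1–4. Every ratchet coordinate of every sample gradient has magnitude at most $\epsilon\tau^2$.*

*Proof.* Assumption 1 holds because $H\ge0$ and all other terms of $l$ are bounded.

Both couplings satisfy $|\partial_YV|\le2$ and $-1\le\partial_zV\le0$. Hence $-\Gamma\le\partial_zf\le0$ and

$$
\nabla_{\mathbf x^{(j)}}f=\frac{\tau r}{2}\Big(\delta\,\nabla\Phi(\mathbf x^{(j)}/\Lambda)+\big(0,F(\mathbf x)\big)\Big),
\qquad |F(\mathbf x)|\le\delta^4 . \tag{5}
$$

Since $|\partial_i\Phi|\le6$, each entry of (5) has magnitude at most $4\tau r\le r$. A ratchet coordinate of $\nabla l$ therefore has magnitude at most

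$$
(\sqrt{2b}+1)\,r\le\frac{\sigma}{3\sqrt k}\le\epsilon\tau^2 .
$$

Also $|\partial_zl|\le\Gamma+\sqrt2\,\sigma/8\le G/2$. Thus $\|\nabla l\|^2\le2\sigma^2/9+G^2/4\le G^2$, which gives Assumption 2.

We have $\|\nabla^2\Phi\|\le\sum_i\|\mathbf q_i\|^2=16$. So the Hessian of the first term of (2) has norm at most $8\delta\tau^2/\eta\le8\delta^9L\le L/2$. For fixed $\mu$, the Hessians of all other terms of $l$ are $O(1/N)$, uniformly in $\mathbf x$ and $\boldsymbol\xi$. This gives Assumption 3.

The variance of a sample gradient is $2kbr^2+b\zeta^2\le\sigma^2/32+\sigma^2/64$, which gives Assumption 4. ∎

### A.4 The speed of the ratchets

Write $Y_t,z_t,V_t$ for the values at $\mathbf x_t$, and let $p_t=-\alpha w_{t,z}$ be the load's step before momentum.

Call a random sequence *negligible* if its absolute value divided by $T$ has upper limit at most $C\mu$ almost surely. Here $C$ is deterministic and independent of $\mu$, $N$ and $\mathbf x_0$. The symbol $e_T$ denotes a negligible sequence, which may change between occurrences.

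Call weights $\omega_t\in[0,1]$ *slow* if they are predictable and $|\Delta\omega_t|\le\mu$. If $Z_t$ is bounded independently of $\mu$, $N$ and $\mathbf x_0$, summation by parts gives

$$
\sum_{t\le T}\omega_t\,\Delta Z_t=e_T . \tag{6}
$$

**Lemma 4.** *The absolute constant $\delta$ can be chosen so that the following holds. Put*

$$
c_\beta=\frac{\delta^{15}(1-\beta)^2}{25600},\qquad \nu=\frac{c_\beta\,\alpha P}{\Gamma}.
$$

*For each normalizer, each coupling and any slow weights,*

$$
\nu\sum_{t\le T}\omega_t+e_T\;\le\;\sum_{t\le T}\omega_t\Delta Y_t\;\le\;2\nu\sum_{t\le T}\omega_t+e_T,
\qquad
\sum_{t\le T}\omega_t\Delta z_t=\sum_{t\le T}\omega_tp_t+e_T .
$$

*Proof.* The statement about $z$ follows from Lemma 1(a) and (6).

For $Y$, fix one ratchet and restrict all vectors to its two coordinates. Let $\mathbf u_t=\mathbf x_t/\Lambda$ and $\tilde{\mathbf u}_t=\tilde{\mathbf x}_t/\Lambda$. In this proof, the constants in $O(\cdot)$ are absolute.

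By (4), $\mathbf g_t=\mathbf h_t+r\rho_t(1,1)$. Given the past, $\rho_t$ is $\sqrt{2/b}$ times a sum of $b$ independent cosines of uniform angles. It is bounded, with conditional mean $0$, variance $1$ and fourth moment at most $3$.

Each normalizer is at most the largest squared gradient seen so far in its coordinate. Lemma 3 therefore gives $\sqrt{v_{t,i}}\le\epsilon\tau^2$, so

$$
w_{t,i}=(g_{t,i}/\epsilon)\big(1+O(\tau^2)\big).
$$

Now use Lemma 1(a), equation (5) and $\alpha/(\epsilon\Lambda)=\tau/r$. For all $t$ beyond a deterministic time,

$$
\Delta\tilde{\mathbf u}_t=-\tau\rho_t(1,1)-\frac{\tau^2}2\big(\delta\nabla\Phi(\mathbf u_{t-1})+O(\delta^4)\big)+O\big(\tau^3(1+|\rho_t|)\big).
$$

The derivatives of $\psi$ of orders one to three are bounded by absolute constants. Taylor's theorem at $\tilde{\mathbf u}_{t-1}$, Lemma 2 and $\tau\le\delta^4$ give

$$
\begin{aligned}
\mathbb E_{t-1}\Delta\psi(\tilde{\mathbf u}_t)
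&=\frac{\tau^2}2\Big[(\mathcal A+\delta\mathcal B)\psi(\tilde{\mathbf u}_{t-1})+O\big(\delta^4+\tau+\|\mathbf u_{t-1}-\tilde{\mathbf u}_{t-1}\|\big)\Big]\\
&=\tau^2\Big[\tfrac7{576}\delta^3+O\big(\delta^4+\|\mathbf u_{t-1}-\tilde{\mathbf u}_{t-1}\|\big)\Big].
\end{aligned} \tag{7}
$$

We bound the last error on average. By the definitions and the triangle inequality,

$$
\|\mathbf u_{t-1}-\tilde{\mathbf u}_{t-1}\|\le\frac{\alpha\|\mathbf m_{t-1}\|}{(1-\beta)\Lambda},
\qquad
\|\mathbf m_{t-1}\|\le\|\mathbf w_t\|-\frac{\Delta\|\mathbf m_t\|}{1-\beta}.
$$

Moreover, $(\alpha/\Lambda)\,\mathbb E_{t-1}\|\mathbf w_t\|=O(\tau)$ and $\tau/(1-\beta)\le\delta^4$. By (6) and the strong law,

$$
\sum_{t\le T}\omega_t\|\mathbf u_{t-1}-\tilde{\mathbf u}_{t-1}\|\le O(\delta^4)\sum_{t\le T}\omega_t+e_T .
$$

Multiply (7) by $\omega_t$ and sum. The strong law removes the conditional expectations. Since $\psi(\tilde{\mathbf u}_t)-u_{t,2}$ is bounded, (6) lets us replace $\psi(\tilde{\mathbf u}_t)$ by $u_{t,2}$. We obtain

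$$
\sum_{t\le T}\omega_t\Delta u_{t,2}=\tau^2\delta^3\Big(\frac7{576}+O(\delta)\Big)\sum_{t\le T}\omega_t+e_T .
$$

Fix $\delta$ so small that the factor in parentheses lies in $[\frac1{100},\frac1{50}]$. Sum over the $k$ ratchets and multiply by $\delta^4\tau r\Lambda/(4\Gamma)=\delta^4\eta r^2/(4\Gamma)$. The lower speed is

$$
\frac{\delta^7\tau^2\eta\,kr^2}{400\,\Gamma}=\frac{\delta^{15}(1-\beta)^2\eta^2L\sigma_b^2}{25600\,\Gamma}=\nu,
$$

and the upper speed is $2\nu$. ∎

## B Proof of Theorem 1

Use the steady coupling $V=Y-z$, with

$$
M=\max\{\epsilon,\sigma_b,P\},\qquad
\Gamma=\min\Big\{\frac G4,\ \frac{c_\beta}{16}\sqrt{PM}\Big\}.
$$

Apply Lemma 4 with $\omega_t=1$ and $\mu$ small. Then $Y_t\ge3\nu t/4$ for all large $t$. By Lemma 1(a), $z_t=\sum_{j\le t}p_j+O(1)$.

It suffices to show that

$$
V_t\ge\nu t/4\quad\text{for all large }t. \tag{8}
$$

Indeed, (8) implies that $H'(V_t/N)=1$ eventually, so $|\partial_zf(\mathbf x_t)|=\Gamma$. Since $H(y)\ge y-1$, it also gives

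$$
f(\mathbf x_t)\ge\Gamma\nu t/4-O(1)=c_\beta\alpha Pt/4-O(1).
$$

These are the two claims of the theorem.

We prove (8) in three cases. Both normalizers satisfy $\mathbf v_t\ge\mathbf s_t/t$ and $\hat{\mathbf v}_t\ge\mathbf s_{t-1}/t$.

**Case 1: $M=\epsilon$.** Take $\zeta=0$. Then $p_t\le\alpha\Gamma/\epsilon\le\nu/4$, because $\Gamma^2\le c_\beta P\epsilon/4$. This gives (8).

**Case 2: $M=\sigma_b$.** Take $\zeta=\sigma_b/8$. Since $\mathbb E_{t-1}g_{t,z}^2\ge\zeta^2$, the strong law gives $a_{t,z}\le2/\zeta$ for all large $t$. By Lemma 1(b) and the strong law again,

$$
\sum_{t\le T}p_t=-\alpha\sum_{t\le T}a_{t,z}h_{t,z}+o(T)\le\frac{16\alpha\Gamma}{\sigma_b}T+o(T).
$$

The coefficient of $T$ is at most $\nu/4$, because $\Gamma^2\le c_\beta P\sigma_b/64$. This gives (8).

**Case 3: $M=P$.** Take $\zeta=0$. Now $\Gamma\le c_\beta P/16$, so $\alpha\le\nu/16$.

We first find arbitrarily late times at which the load is far behind. With $0/0=0$,

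$$
\sum_{t\le T}\frac{w_{t,z}^2}{t}\le\sum_{t\le T}\frac{g_{t,z}^2}{s_{t,z}}\le\log T+O(1).
$$

The last step uses $g_{t,z}^2/s_{t,z}\le\log(s_{t,z}/s_{t-1,z})$ once $s_{t-1,z}>0$, together with $s_{T,z}\le G^2T$. Cauchy–Schwarz now gives $\sum_{t\le T}|w_{t,z}|/t\le\log T+O(1)$.

If $\sum_{t\le T}|w_{t,z}|>2T$ held for all large $T$, summation by parts would give $\sum_{t\le T}|w_{t,z}|/t\ge2\log T-O(1)$, a contradiction. So there are arbitrarily large $T$ with $\sum_{t\le T}p_t\le2\alpha T$.

Fix such a $T$, sufficiently large and in particular with $\nu T/4\ge N$. Then $V_T\ge\nu T/4$. We show by induction that $V_t\ge\nu t/4$ for all $t>T$.

Suppose this bound holds at times $T,\dots,t-1$. For $T<j\le t$ we then have $|g_{j,z}|=\Gamma$, so $v_{j,z}\ge\Gamma^2(j-T)/t$. Hence

$$
\sum_{T<j\le t}p_j\le\alpha\sum_{T<j\le t}\sqrt{\frac t{j-T}}\le2\alpha t .
$$

Thus $z_t\le4\alpha t+O(1)\le\nu t/4+O(1)$, where the $O(1)$ term is bounded independently of $T$ and $t$. It follows that $V_t\ge\nu t/2-O(1)\ge\nu t/4$. ∎

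## C Proof of Theorem 2

Use the stick–slip coupling with $\Gamma=G/4$ and $\zeta=0$. Define the phase $\varphi_t=(Y_t+z_t)/N$. Then

$$
g_{t,z}=h_{t,z}=-\Gamma\,H'(V_{t-1}/N)\,S(\varphi_{t-1}),
\qquad 0\le p_t\le\alpha\Gamma/\epsilon .
$$

The increments of $Y_t+z_t$ are bounded by a constant $C$ independent of $\mu$ and $N$. Lemma 4 with $\omega_t=1$ gives

$$
Y_T\ge\nu T+e_T,\qquad \nu T+e_T\le Y_T+z_T\le CT+O(1). \tag{9}
$$

**Step 1: an occupation identity.** Let $\omega:\mathbb R\to[0,1]$ be smooth and $1$-periodic with mean $\bar\omega$. It may depend on $\mu$ but not on $N$. Let $\Omega$ be a periodic antiderivative of $\omega-\bar\omega$.

For large $N$, the weights $\omega(\varphi_{t-1})$ are slow, and Taylor's theorem gives

$$
\Big|N\Delta\Omega(\varphi_t)-\big(\omega(\varphi_{t-1})-\bar\omega\big)(\Delta Y_t+\Delta z_t)\Big|\le\frac{C^2\sup|\omega'|}{2N}\le\mu .
$$

The terms $N\Delta\Omega(\varphi_t)$ telescope to a quantity that is bounded in $T$. Summing, and applying Lemma 4 to $\Delta z_t$, we get

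$$
\sum_{t\le T}\omega(\varphi_{t-1})(\Delta Y_t+p_t)=\bar\omega\,(Y_T+z_T)+e_T . \tag{10}
$$

We apply (10) to three functions, described modulo $1$. They exist because $\mu<\frac1{30}$.

- $\omega^{\rm off}$ has mean $\frac13$ and is supported in $[\frac12+\mu,1-\mu]$.
- $\omega^{\rm on}$ has mean $\frac13$ and is supported in $[2\mu,\frac12-2\mu]$.
- $\omega^{\rm mid}$ has mean at most $5\mu$ and equals $1$ wherever $0<S<1$.

**Step 2: the loss diverges.** Whenever $\omega^{\rm off}(\varphi_{t-1})>0$, we have $p_t=0$. So (10) gives

$$
\tfrac13(Y_T+z_T)=\sum_{t\le T}\omega^{\rm off}(\varphi_{t-1})\Delta Y_t+e_T\le Y_T+e_T .
$$

The inequality is the lower bound of Lemma 4 for the weights $1-\omega^{\rm off}(\varphi_{t-1})$. Since $S$ has mean $\frac12$,

$$
V_T=2Y_T-\tfrac12(Y_T+z_T)+O(N)\ge\tfrac12Y_T+e_T .
$$

For small $\mu$, (9) yields $V_T\ge\nu T/4$ for all large $T$. As in Appendix B, $f(\mathbf x_T)\ge c_\beta\alpha PT/4-O(1)$. Also $g_{t,z}=-\Gamma S(\varphi_{t-1})$ for all large $t$.

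**Step 3: intermediate gradients are rare.** Apply (10) to $\omega^{\rm mid}$, and use $p_t\ge0$, Lemma 4 and (9). This gives

$$
\nu\sum_{t\le T}\omega^{\rm mid}(\varphi_{t-1})\le5\mu CT+e_T .
$$

Hence the number $B_T$ of times $t\le T$ with $0<|g_{t,z}|<\Gamma$ is negligible.

**Step 4: the load slides slowly.** Let $A_T$ be the number of times $t\le T$ with $|g_{t,z}|=\Gamma$. By Step 2,

$$
A_T\ge\sum_{t\le T}\omega^{\rm on}(\varphi_{t-1})-O(1).
$$

Apply (10) to $\omega^{\rm on}$, and use (9) and the upper bound of Lemma 4. For small $\mu$ and all large $T$,

$$
\sum_{t\le T}\omega^{\rm on}(\varphi_{t-1})\,(2\nu+p_t)\ge\frac{\nu T}{4}. \tag{11}
$$

We claim that $v_{t,z}\ge\Gamma^2/2$ at all large $t$ with $\omega^{\rm on}(\varphi_{t-1})>0$.

*Expectigrad.* Inserting $p_t\le\alpha\Gamma/\epsilon$ into (11) gives

$$
\liminf_T\frac{A_T}T\ge\frac{\nu}{4(2\nu+\alpha\Gamma/\epsilon)} .
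$$

This bound is positive and independent of $\mu$ and $N$. For small $\mu$, Step 3 therefore gives $B_t\le A_t$ eventually. The counter equals $n_{t,z}=A_t+B_t$, so

$$
v_{t,z}\ge\frac{\Gamma^2A_t}{A_t+B_t}\ge\frac{\Gamma^2}2 .
$$

*EMA.* Choose an integer $K\ge1$ with $\beta_2^K\le\frac12$, and take $N\ge CK/\mu$. The phase then moves by at most $\mu$ in $K$ steps. If $t$ is large and $\omega^{\rm on}(\varphi_{t-1})>0$, the last $K$ load gradients all have magnitude $\Gamma$. Thus $v_{t,z}\ge(1-\beta_2^K)\Gamma^2\ge\Gamma^2/2$.

This proves the claim. It follows that $p_t\le2\alpha$ in all but finitely many nonzero terms of (11). Therefore $\liminf_T A_T/T\ge\nu/(8(\nu+\alpha))$, and

$$
\liminf_T\frac1T\sum_{t\le T}\|\mathbf h_t\|^2
\ge\frac{\Gamma^2\nu}{8(\nu+\alpha)}
\ge\frac1{16}\min\{\Gamma^2,\ c_\beta\Gamma P\}.
$$

Since $\Gamma=G/4$, the theorem follows. ∎

## D Proof of Theorem 3

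The objective $f$ is $L$-smooth, $G$-Lipschitz and bounded below. By Lemma 1(a) and smoothness,

$$
f(\tilde{\mathbf x}_t)\le f(\tilde{\mathbf x}_{t-1})-\alpha\langle\mathbf h_t,\mathbf w_t\rangle
+\frac{\alpha^2L\beta}{1-\beta}\|\mathbf m_{t-1}\|\|\mathbf w_t\|
+\frac{\alpha^2L}2\|\mathbf w_t\|^2+O(\beta^t).
$$

Convexity of the squared norm gives $\|\mathbf m_t\|^2\le\beta\|\mathbf m_{t-1}\|^2+(1-\beta)\|\mathbf w_t\|^2$. Hence $\sum_{t\le T}\|\mathbf m_{t-1}\|^2\le\sum_{t\le T}\|\mathbf w_t\|^2$.

Sum the descent inequality, apply Cauchy–Schwarz, and use $f(\tilde{\mathbf x}_T)=f(\mathbf x_T)+O(1)$. We obtain

$$
\frac{f(\mathbf x_T)}\alpha+\sum_{t\le T}\langle\mathbf h_t,\mathbf w_t\rangle\le\frac{\lambda\alpha L}2\sum_{t\le T}\|\mathbf w_t\|^2+O(1). \tag{12}
$$

Next replace $\mathbf w_t$ by $\mathbf a_t\mathbf g_t$ on both sides. Both vectors have norm at most $G/\epsilon$, and $\lambda\alpha L\le\epsilon$, so the total error is at most $2GD_T$. By Lemma 1(b), this is $o(T)$ for Expectigrad and the plain mean. For the EMA it is at most $PT/2$, by the condition on $\beta_2$.

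Since $\mathbf a_t$ is predictable and its entries are at most $1/\epsilon$,

$$
\mathbb E_{t-1}\langle\mathbf h_t,\mathbf a_t\mathbf g_t\rangle=\langle\mathbf h_t,\mathbf a_t\mathbf h_t\rangle,
\qquad
\mathbb E_{t-1}\|\mathbf a_t\mathbf g_t\|^2\le\frac{\langle\mathbf h_t,\mathbf a_t\mathbf h_t\rangle}{\epsilon}+\frac{\sigma_b^2}{\epsilon^2}.
$$

The strong law, together with $\lambda\alpha L\le\epsilon$ and $\lambda\ge1$, turns (12) into

$$
\frac{f(\mathbf x_T)}\alpha+\frac12\sum_{t\le T}\langle\mathbf h_t,\mathbf a_t\mathbf h_t\rangle\le\lambda PT+o(T).
$$

Dropping the nonnegative sum proves the bound on $f(\mathbf x_T)/T$. Using instead that $f$ is bounded below, we get

$$
\bar R\le2\lambda P\Big(\epsilon+\limsup_t\max_i\sqrt{\hat v_{t,i}}\Big). \tag{13}
$$

For all three normalizers, $\hat v_{t,i}\le G^2$. As $\epsilon\le G$, this gives $\bar R\le4\lambda GP$. The bound $\bar R\le G^2$ follows from Assumption 2.

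For the plain mean, the strong law gives the sharper estimate

$$
\max_i\hat v_{t,i}\le\frac1t\sum_{j<t}\|\mathbf g_j\|^2\le\frac1t\sum_{j<t}\|\mathbf h_j\|^2+\sigma_b^2+o(1).
$$

Inserting it into (13) yields

$$
\bar R\le2\lambda P\big(\epsilon+\sigma_b+\sqrt{\bar R}\big)\le2\lambda P(\epsilon+\sigma_b)+2\lambda^2P^2+\tfrac12\bar R .
$$

Rearranging gives $\bar R\le4\lambda P(\epsilon+\sigma_b+\lambda P)$. ∎
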